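\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\dist}{\mathbf{d}}
\newcommand{\Dist}{\mathbf{D}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\fro}[1]{\lVert #1\rVert_{\mathrm F}}
\newcommand{\opn}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ed}{ed}
\DeclareMathOperator{\tp}{top}

\begin{document}

\title{Approximating Distances Between Groups Within $3+\eps$ in Truly
Subquadratic Time: Edit Distance and All Symmetric Norms in Moderate Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fairness measure \emph{HFM} of Bian, Luo, and Xu is computed from the
distance of each of $n$ records to the nearest record of another group.
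Constant-factor approximations in truly subquadratic time are classical for the
Euclidean metric. For edit distance and for general symmetric norms, the known
factors grow with the size of the input. We approximate all these distances
within $3+\eps$, for any fixed $\eps>0$, in randomised time $n^{15/8+o(1)}$.
This holds for edit distance on strings of length $d$, and for every symmetric
norm on $\mathbb R^d$ given by an oracle, provided that
$d=n^{o(1/\log\log n)}$ and that letters and coordinates have $O(\log n)$ bits.
The same bounds hold for bichromatic closest pair and batch nearest neighbour
search, where the previous factors were $2^{O(\sqrt{\log d\log\log d})}$ and
$(\log\log n)^{O(1)}$, respectively. Both results follow from one theorem, which
applies whenever the balls of a metric have small AND/OR formulas from which the
triangle inequality can be derived by local rules. In the same settings, after
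one preprocessing step of the same cost, the maximal distance of any sensitive
attribute is approximated within $3+\eps$ in $O(n\log\log n)$ time. For the class
of symmetric norms, the constant $3$ is optimal under the Hitting Set conjecture.
\end{abstract}

\begin{IEEEkeywords}
Fairness, Hausdorff distance, nearest neighbours, edit distance, symmetric norms
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{O}{ne} way to audit a classifier is to ask whether every person has
a counterpart in another group who is similar and is treated similarly. Bian,
Luo, and Xu \cite{bian} turn this question into the \emph{Harmonic Fairness
measure via Manifolds} (\emph{HFM}), which handles several sensitive attributes
(SAs) with many values each. It is built from the maximum and the mean, over all
$n$ records, of the distance to the nearest record with a different SA value.
Direct evaluation takes about $n^2$ distance computations.

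The outcome of such an audit depends on what `similar' means, and the metric is
meant to be chosen for the task \cite{dwork}. An auditor may care about the $k$
largest differences between two records, or about the number of edits that turn
one history of events into another. The definition of \emph{HFM} permits any
metric. Its fast algorithm uses Euclidean projections and is analysed for evenly
distributed data \cite{bian}. Replacing a norm on $\mathbb R^d$ by a Euclidean one
may distort distances by $\sqrt d$, so other metrics need other algorithms.

The underlying task is batch nearest neighbour search. Call a running time
\emph{truly subquadratic} if it is $O(n^{2-\delta})$ for a constant $\delta>0$.
The best factors that we know in the literature for such a running time are
$O(\log\log d)$ for $\ell_\infty$ \cite{indyk01}, $(\log\log n)^{O(1)}$ for
general symmetric norms \cite{annrw}, and $2^{O(\sqrt{\log d\log\log d})}$ for
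edit distance \cite{or07}; for the last, see also \cite[Sec.~1.2]{rubinstein}.
Hardness proofs meet a barrier at the factor $3$, caused by the triangle
inequality \cite[Sec.~1.3.1]{rubinstein}.

In this paper we show that, for a broad class of metrics, the factor $3$ can be
approached by an algorithm. We assume throughout that letters and coordinates
have $O(\log n)$ bits and that norms are given by an oracle. We assume nothing
about the distribution of the data. There are four contributions.
\begin{itemize}
\item We define \emph{ball formulas}. If a metric has one of size $s$ and slack
$\gamma\le2$, all nearest other-group distances can be approximated within
$1+2\gamma+\eps$ in randomised time $n^{15/8+o(1)}s^{O(1)}$
(Theorem~\ref{thm:main}).
\item We deduce the factor $3+\eps$ in time $n^{15/8+o(1)}$ for edit distance,
for every symmetric norm, and for records that mix numbers and strings, when
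$\eps$ is fixed and the length or dimension is $d=n^{o(1/\log\log n)}$. For edit
distance with $d=2^{o(\sqrt{\log n})}$ the factor is exactly $3$
(Theorem~\ref{thm:metrics}).
\item In the same settings, the subquadratic work for the maximal distance is
done only once, and each SA then costs $O(n\log\log n)$. We also compute
\emph{HFM} exactly under a bound on the number of records in a ball
(Propositions~\ref{prop:many} and~\ref{prop:exact}).
\item Using a gadget of Indyk, we note that the constant $3$ cannot be lowered
for the class of symmetric norms unless the Hitting Set conjecture fails
(Proposition~\ref{prop:lower}).
\end{itemize}

\section{Related Work}

We first review algorithms for the distances in question, and then the
techniques that our proof borrows.

\subsection{Distances between groups and nearest neighbours}

For a binary SA, the maximal distance is the Hausdorff distance between the two
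groups \cite{bianluo}, and the average distance is a Chamfer distance. The
latter can be estimated within $1+\eps$ in near-linear time in $\ell_p$ for
$1\le p\le2$ \cite{bakshi,fengindyk,fengwoodruff}. These estimators use sampling
and give neither the maximum nor the individual distances.

For the Euclidean metric, hashing finds all nearest neighbours within a factor
$c$ in time $dn^{1+1/(2c^2-1)+o(1)}$ \cite{ar15}. Recent results for $\ell_p$
appear in \cite{kp26}. Indyk's factor $O(\log\log d)$ for $\ell_\infty$
\cite{indyk01} is optimal for decision trees \cite{acp}, and constant-factor
closest pair in $\ell_\infty$ has served as a barrier for graph problems
\cite{adlv}. The result for symmetric norms \cite{annrw} builds on Indyk's. Edit
distance embeds into $\ell_1$ with distortion $2^{O(\sqrt{\log d\log\log d})}$
\cite{or07}, and no such embedding has constant distortion \cite{kr09}. A
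constant factor is known with space exponential in a power of $d$
\cite{indyk04}. The nearest neighbour results just listed are data structures,
which answer one query at a time. Our algorithm needs all queries in advance.

\subsection{Low-rank filters and other tools}

Valiant \cite{valiant} and Alman, Chan, and Williams \cite{acw} find close pairs
by constructing a low-rank matrix that is large on them, and evaluating it with
fast matrix multiplication. Their matrices come from explicit polynomials. Ours
are fitted to the input by greedy rank-one steps, as in the weak regularity lemma
\cite{fk}. We express a formula by linear equations, as span programs do
\cite{kw}, and our conflict rules resemble Whitman's rules for free lattices
\cite{whitman}. Large entries are recovered by sketching \cite{ccf,pagh}, and
dense regions are handled by the random pivots of Thorup and Zwick \cite{tz}. The
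new step is Lemma~\ref{lem:key}, which uses the triangle inequality to show that
the fitting cannot stall.

\section{Methodology}

This section states and proves the general theorem. Table~\ref{tab:notation}
collects the notation.

\begin{table}[h]
\centering
\caption{Notation}\label{tab:notation}
\begin{tabular}{cl}
\toprule
Symbol & Meaning\\
\midrule
$S$, $n$ & Dataset and number of records\\
$\dist$ & Metric on records (distance zero is allowed)\\
$a$, $n_a$ & An SA, and the number of SAs\\
$\fro{\cdot}$, $\opn{\cdot}$ & Frobenius norm and operator norm\\
$\langle K,L\rangle$ & Entrywise inner product of matrices\\
$|K|$ & Entrywise absolute value of a matrix\\
$(t)_+$ & $\max\{t,0\}$\\
\bottomrule
\end{tabular}
\end{table}

We use the following conventions.
\begin{itemize}
\item Letters and coordinates are integers of $O(\log n)$ bits, and nonzero
distances lie in $[1,n^{O(1)}]$. Arithmetic on distances and radii has unit cost.
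\item Algorithms are randomised. They return a correct answer within the stated
time with high probability, meaning $1-n^{-\Omega(1)}$.
\item A running time containing $n^{o(1)}$ holds with $n^{\xi}$ in its place for
every fixed $\xi>0$.
\end{itemize}

\subsection{Fairness assessment by distances between groups}

A record consists of the non-sensitive features of an instance and its label. An
SA is a non-constant function $a$ on $S$. Put
\[
r_a(x)=\min\{\dist(x,y): y\in S,\ a(y)\ne a(x)\}.
\]
The maximal and average distances of \cite{bian} are
\[
\Dist(S,a)=\max_{x\in S}r_a(x),\quad
\Dist^{\rm avg}(S,a)=\frac1n\sum_{x\in S}r_a(x).
\]
For several SAs, one takes the maximum of the former and the mean of the latter.
\emph{HFM} is the logarithm of the ratio between such a distance with predicted
labels and the same distance with true labels. Estimates in $[r_a(x),c\,r_a(x)]$
thus give both distances within a factor $c$. They give both versions of
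\emph{HFM}, when defined, within an additive error of $\log c$.

\subsection{A subquadratic approximation for metrics with ball formulas}

A \emph{formula} of size $s$ is a rooted tree with $s$ nodes. Each internal node
is labelled AND or OR, and each leaf $g$ carries a set $B_g\subseteq S$. A
\emph{query} $p$ enables some leaves and disables the others. A leaf $g$ is true
for $(p,y)$ if $p$ enables $g$ and $y\in B_g$. The query \emph{accepts} $y$ if
the root evaluates to true.

For two queries $p,p'$, \emph{conflict} is the smallest relation on ordered pairs
of nodes $(g,g')$ that obeys three rules.
\begin{itemize}
\item[(C1)] Two leaves $g,g'$ conflict if $p$ disables $g$, or $p'$ disables
$g'$, or $B_g\cap B_{g'}=\emptyset$.
\item[(C2)] An AND node $g$ conflicts with $g'$ if some child of $g$ does. An OR
node $g$ conflicts with $g'$ if every child of $g$ does.
\item[(C3)] Rule (C2) also holds with the roles of $g$ and $g'$ exchanged.
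\end{itemize}
The queries \emph{clash} if the root conflicts with the root. This relation is
symmetric, and it certifies that no record is accepted by both queries. We use
three consequences of the rules. Two OR nodes conflict if all pairs of their
children do. Two AND nodes conflict if some pair of their children does. A node
whose leaves are all disabled conflicts with every node.

A \emph{ball formula with slack} $\gamma\ge1$ is a formula together with a query
$[x,r]$ for each $x\in S$ and $r\ge0$, such that
\begin{itemize}
\item[(B1)] if $\dist(x,y)\le r$, then $[x,r]$ accepts $y$;
\item[(B2)] if $\dist(x,x')>\gamma(r+r')$, then $[x,r]$ and $[x',r']$ clash.
\end{itemize}
We require that the tree, each test $y\in B_g$, each query, and each distance be
computable in time $s^{O(1)}n^{o(1)}$.

\begin{theorem}\label{thm:main}
Suppose that $\dist$ has a ball formula of size $s$ and slack $\gamma\le2$. Let
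$\eps\ge n^{-O(1)}$ and $c=1+2\gamma+\eps$. Each of the following tasks takes
time $n^{15/8+o(1)}s^{O(1)}$.
\begin{enumerate}
\item Given nonempty $X,Y\subseteq S$, find for every $x\in X$ a record $y\in Y$
with $\dist(x,y)\le c\,\dist(x,Y)$.
\item Given an SA $a$ with any number of values, find for every $x\in S$ a record
$y$ with $a(y)\neq a(x)$ and $\dist(x,y)\le c\,r_a(x)$.
\end{enumerate}
\end{theorem}

The first task includes the $c$-approximation of bichromatic closest pair and of
the Hausdorff distance. Algorithm~\ref{alg:cross} reduces it to listing accepted
pairs when most queries clash.

\begin{theorem}\label{thm:list}
Fix a formula of size $s$, a family $A$ of at most $n$ queries, and a set $B$ of
at most $n$ records. Let $\Gamma\in\{0,1\}^{A\times A}$ indicate the pairs of
queries that do not clash. Given $\mu\ge\opn{\Gamma}$, all accepted pairs in
$A\times B$ can be listed in time
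\[
\bigl(n^{15/8}+n\mu\bigr)\,n^{o(1)}s^{O(1)}.
\]
\end{theorem}

\begin{algorithm}[t]
\caption{\emph{CrossDist}$(X,Y)$}\label{alg:cross}
\begin{algorithmic}[1]
\STATE Draw a set $P$ of $\lceil4n^{1/4}\ln n\rceil$ independent uniform samples
from $Y$
\STATE Compute $\delta(y)=\dist(y,P)$ for all $y\in Y$
\STATE Form the query $[y,\delta(y)/(2\gamma+\eps)]$ for each $y$ with
$\delta(y)>0$
\STATE List the pairs accepted by these queries, using Theorem~\ref{thm:list}
with $B=X$ and $\mu=2n^{7/8}$
\RETURN for each $x\in X$, the closest record among $P$ and the $y$ whose queries
accept $x$
\end{algorithmic}
\end{algorithm}

To prove Theorem~\ref{thm:list}, we turn the formula into a least-squares
problem. The following matrices have rows indexed by $A$ and columns indexed by
$B$. Let $J$ have all entries equal to $1/n$, so that $\fro J\le1$. The pairs for
which a leaf $g$ is true form a rectangle
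\[
R_g=\{p\in A:p\text{ enables }g\}\times(B_g\cap B).
\]
Give each node $g$ an unknown matrix $Z_g$. The only restriction is that $Z_g$
must vanish on $R_g$ if $g$ is a leaf. The \emph{residuals} are
\begin{equation}\label{eq:res}
\begin{aligned}
K_0&=J-Z_{\rm root},\\
K_g&=Z_g-\textstyle\sum_{e}Z_e &&\text{for an AND node $g$},\\
K_{g,e}&=Z_g-Z_e &&\text{for an OR node $g$},
\end{aligned}
\end{equation}
where $e$ ranges over the children of $g$. Each $Z_g$ occurs with a minus sign in
exactly one residual, which we call $F_g$. Every residual arises in this way, so
there are at most $s$ of them. Let $\kappa$ be the sum of the squared Frobenius
norms of the residuals.

Define $F_g^\circ$ as follows. For an AND node it is $K_g$, which equals $F_e$
for every child $e$. For an OR node it is $\sum_eK_{g,e}=\sum_eF_e$. For a leaf
it is $F_g$ with the entries outside $R_g$ set to zero. The \emph{defect} of $g$
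is
\[
\Delta_g=F_g-F_g^\circ.
\]
Algorithm~\ref{alg:fit} uses the defects to make $\kappa$ small while keeping the
ranks low.

\begin{algorithm}[t]
\caption{\emph{FitResiduals}$(A,B;\beta)$}\label{alg:fit}
\begin{algorithmic}[1]
\STATE Set $Z_g=0$ for all $g$
\WHILE{$\kappa>8\beta$}
\IF{$\langle K_0,J\rangle<\kappa/2$}
\STATE Multiply every $Z_g$ by $1-\kappa/2$\label{line:shrink}
\ELSE
\STATE Find a node $g$ and unit vectors $u,v$ with
$\lambda:=u\tr\Delta_gv\ge\frac12\max_{g'}\opn{\Delta_{g'}}$\label{line:power}
\STATE Let $W=uv\tr$; if $g$ is a leaf, set $W$ to zero on $R_g$
\STATE Add $(\lambda/s)W$ to $Z_g$\label{line:add}
\ENDIF
\ENDWHILE
\RETURN the residuals, as sums of outer products
\end{algorithmic}
\end{algorithm}

\subsection{Algorithmic effectiveness analysis}

We may assume $s\le n$ and $\mu\le n$, since otherwise evaluating all pairs meets
the time bound. Put $\beta=\max\{\mu/n,\,n^{-1/8}\}$. Our first lemma shows that
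no choice of the unknowns can hide an accepted pair.

\begin{lemma}\label{lem:telescope}
If $p$ accepts $y$, then some residual $K$ has $|K(p,y)|\ge1/(ns)$.
\end{lemma}
\begin{proof}
Starting at the root, keep all children of each kept AND node and one true child
of each kept OR node. Add up $K_0$, the residuals of the kept AND nodes, and the
residuals of the kept edges below OR nodes. The sum telescopes to $J-\sum Z_g$,
where $g$ runs over the kept leaves. These leaves are true for $(p,y)$, so their
matrices vanish there. Hence at most $s$ residual entries add up to $1/n$.
\end{proof}

The next lemma is the main step. A matrix of small operator norm can have a large
Frobenius norm, so small defects say little about the entries of the residuals.
However,
\begin{equation}\label{eq:opfro}
\fro{\Delta F\tr}\le\opn{\Delta}\fro{F}.
\end{equation}
Small defects therefore do control the entries of $K_0K_0\tr$. That matrix is
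indexed by pairs of queries, where the conflict rules apply.

\begin{lemma}\label{lem:key}
If $\kappa\ge8\beta$ and $\langle K_0,J\rangle\ge\kappa/2$, then
\[
\eta:=\max_g\opn{\Delta_g}\ \ge\ \frac{\kappa^{3/2}}{24s^2}.
\]
\end{lemma}
\begin{proof}
For nodes $g,g'$, let
\[
E_{g,g'}=|\Delta_gF_{g'}\tr|+|F_g\Delta_{g'}\tr|,
\]
with the further term $|F_g^\circ\Delta_{g'}\tr|$ added if $g$ is a leaf. We have
$\fro{F_g}\le\sqrt\kappa$ for all nodes and $\fro{F_g^\circ}\le\sqrt\kappa$ for
leaves. By \eqref{eq:opfro}, the sum $E=\sum_{g,g'}E_{g,g'}$ satisfies
\begin{equation}\label{eq:E}
\fro E\le3s^2\eta\sqrt\kappa.
\end{equation}

Fix queries $p,p'$, and let $T(g)$ be the set of nodes in the subtree of $g$,
including $g$. We claim that whenever $g$ conflicts with $g'$,
\begin{equation}\label{eq:claim}
|F_gF_{g'}\tr|(p,p')\le\sum_{f\in T(g)}\sum_{f'\in T(g')}E_{f,f'}(p,p').
\end{equation}
We use induction on the derivation of the conflict. In case (C1), rows $p$ of
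$F_g^\circ$ and $p'$ of $F_{g'}^\circ$ have disjoint supports. So the last term
of the identity
\[
F_gF_{g'}\tr=\Delta_gF_{g'}\tr+F_g^\circ\Delta_{g'}\tr
+F_g^\circ(F_{g'}^\circ)\tr
\]
vanishes at $(p,p')$, which gives \eqref{eq:claim}. In case (C2) for an AND node,
let $e$ be the conflicting child and use
\[
F_gF_{g'}\tr=\Delta_gF_{g'}\tr+F_eF_{g'}\tr.
\]
For an OR node, use
\[
F_gF_{g'}\tr=\Delta_gF_{g'}\tr+\textstyle\sum_eF_eF_{g'}\tr.
\]
In both identities, the first term is bounded by $E_{g,g'}$ and the others by the
induction hypothesis. The sets $T(e)$ are disjoint and exclude $g$, so no summand
of \eqref{eq:claim} is used twice. Case (C3) is symmetric. This proves the claim.

Let $Q=K_0K_0\tr$. As $F_{\rm root}=K_0$, the claim gives
$Q(p,p')\le E(p,p')$ for clashing pairs. For the other pairs we use
$Q(p,p')\le w_pw_{p'}$, where $w_p$ is the Euclidean norm of row $p$ of $K_0$.
By Cauchy--Schwarz and \eqref{eq:E},
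\begin{align*}
\frac{\kappa^2}{4}\le\langle K_0,J\rangle^2
&\le\frac1n\lVert K_0\tr\mathbf 1\rVert_2^2
=\frac1n\sum_{p,p'}Q(p,p')\\
&\le\fro E+\frac1n\,w\tr\Gamma w\\
&\le3s^2\eta\sqrt\kappa+\beta\kappa.
\end{align*}
Since $\beta\kappa\le\kappa^2/8$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:fit}
Algorithm~\ref{alg:fit} runs in time $n^{3/2+o(1)}s^{O(1)}$. Each residual that
it returns is a sum of $O(s^5\beta^{-2})$ outer products and has squared
Frobenius norm at most $8\beta$.
\end{lemma}
\begin{proof}
Initially $\kappa\le1$. Let $\tau=\kappa/2$. Line~\ref{line:shrink} multiplies
all residuals by $1-\tau$ and adds $\tau J$ to $K_0$. The new value of $\kappa$
is at most
\[
(1-\tau)^2\kappa+\tau(1-\tau)\kappa+\tau^2=\kappa-\kappa^2/4.
\]
Line~\ref{line:add} subtracts $(\lambda/s)W$ from $F_g$ and adds it to the
residuals in which $Z_g$ has a plus sign. At most $s$ residuals change, and
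$\fro W\le1$. For an internal node, the linear term in the change of $\kappa$ is
$-2(\lambda/s)\langle\Delta_g,W\rangle=-2\lambda^2/s$. For a leaf it is the same,
because $\langle F_g,W\rangle=u\tr\Delta_gv$. The quadratic term is at most
$\lambda^2/s$. By Lemma~\ref{lem:key}, $\kappa$ falls by at least
$\lambda^2/s\ge\kappa^3/(2304s^5)$.

In either case $\kappa^{-2}$ grows by $\Omega(s^{-5})$. There are thus
$t=O(s^5\beta^{-2})=O(s^5n^{1/4})$ iterations. Each stores one new outer product,
or two at a leaf, namely $uv\tr$ minus its restriction to $R_g$.

A defect can be multiplied by a vector in time $O(nt)$. Line~\ref{line:power} is
carried out by the power method with a random start, which needs $O(\log n)$ such
products per node \cite{power}. We keep the inner products of all stored vectors,
at a cost of $O(nt)$ per iteration. They give $\kappa$ and $\langle K_0,J\rangle$
in time $O(st^2)$. The total is $O(s(n+t)t^2\log n)$.

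The stored entries and coefficients have absolute value at most one. After each
iteration we round them to multiples of $n^{-C}$ for a large constant $C$, using
the same rounded data for $uv\tr$ and its restriction. Leaf matrices still vanish
on their rectangles, and less than half of the decrease in $\kappa$ is lost.
Numbers of polylogarithmic length therefore suffice.
\end{proof}

It remains to find the large entries of the residuals. We use Le Gall's theorem
that an $N\times N^{0.3}$ matrix can be multiplied by an $N^{0.3}\times N$ matrix
with $N^{2+o(1)}$ operations \cite{legall}.

\begin{lemma}\label{lem:heavy}
Let $H=UV\tr$, where $U$ and $V$ have at most $n$ rows and $O(s^5n^{1/4})$
columns, and suppose $\fro H^2\le8\beta s^2n^2$. In time
$\beta n^{2+o(1)}s^{O(1)}$ one can list a set of positions that includes all
those with $|H(p,y)|\ge1$.
\end{lemma}
\begin{proof}
Let $N=\lceil\beta n\rceil$, and number the columns of $H$ with
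$L=\lceil\log_2n\rceil$ bits. From $V\tr V$, compute the squared norm $\omega_p$
of each row of $H$, in total time $n^{3/2}s^{O(1)}$. Let $m_p$ be the least
number of the form $2^iN$, $i\ge0$, with $m_p\ge8L\omega_p$. Then
\[
\textstyle\sum_pm_p\le nN+16L\fro H^2=O(Ls^2nN).
\]
Rows with $m_p>n$ are listed in full.

For each remaining value $m$, treat the rows with $m_p=m$ together. Give each
column $y$ an independent uniform bucket in $\{1,\dots,m\}$ and an independent
random sign $\sigma_y$. For each row $p$, bucket, and bit position $j$, compute
the sum of $\sigma_yH(p,y)$ over the columns in that bucket whose $j$th bit is
one. For each row and bucket, list the column, if there is one, whose $j$th bit
is one exactly when this sum has absolute value at least $1/2$.

Suppose $|H(p,y)|\ge1$. In each of the $L$ sums for the bucket of $y$, the
contribution of the other columns has second moment at most
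$\omega_p/m\le1/(8L)$. With probability at least $1/2$, all $L$ contributions are
below $1/2$ in absolute value, and then $(p,y)$ is listed. We repeat the
procedure $O(\log n)$ times.

For fixed $m$ and $j$, the sums are the product of some rows of $U$ with the
transpose of an $m$-row matrix, which is formed from $V$ in one pass. Cut both
factors into blocks of $N$ rows. Over all $m$, the number of pairs of blocks is
at most
\[
\textstyle\sum_pm_p/N^2+2n/N=O(Ls^2n/N).
\]
Since $n^{1/4}\le N^{2/7}\le N^{0.3}$, each block product costs
$N^{2+o(1)}s^{O(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
Run Algorithm~\ref{alg:fit}, and apply Lemma~\ref{lem:heavy} to $H=nsK$ for each
residual $K$. By Lemma~\ref{lem:telescope}, every accepted pair is listed.
Evaluate the formula on the listed pairs to discard the others.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
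Consider Algorithm~\ref{alg:cross}. If more than $n^{3/4}$ records of $Y$ are at
distance less than $\delta(y)$ from $y$, then $P$ misses the
$\lceil n^{3/4}\rceil$ records closest to $y$. This has probability at most
$n^{-4}$, so assume that it happens for no $y$. By (B2), if the queries of $y$
and $y'$ do not clash, then
\[
\dist(y,y')\le\gamma\,\frac{\delta(y)+\delta(y')}{2\gamma+\eps}
<\max\{\delta(y),\delta(y')\}.
\]
Hence $\Gamma$ has at most $2n^{7/4}$ ones, and
$\opn\Gamma\le\fro\Gamma\le2n^{7/8}$. Theorem~\ref{thm:list} gives the running
time.

Let $y$ be a record of $Y$ nearest to $x$. If $y$ has a query that accepts $x$,
the answer is exact. Otherwise $\delta(y)\le(2\gamma+\eps)\dist(x,y)$, by (B1) or
because $\delta(y)=0$. Then
$\dist(x,P)\le\dist(x,y)+\delta(y)\le c\,\dist(x,y)$.

For the second task, number the values of $a$ with $\lceil\log_2n\rceil$ bits.
Each non-constant bit splits $S$ in two, and we solve the first task in both
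directions. Every returned pair has different SA values, and any two records
with different values are separated by some bit. Keep the best answer for each
record.
\end{proof}

The threshold $n^{-1/8}$ for $\beta$ ensures that the rank, about $\beta^{-2}$,
is at most $(\beta n)^{2/7}$. We have not optimised this choice.

\section{Results for Concrete Metrics}

We now address three questions. \textbf{RQ1}. Which metrics have small ball
formulas? \textbf{RQ2}. Can the work be shared among many SAs, and when can
\emph{HFM} be computed exactly? \textbf{RQ3}. Can the factor $3$ be lowered?
Throughout, $d\ge4$ is an upper bound on lengths and dimensions.

\subsection{Setup: numerical fields}

\begin{lemma}\label{lem:interval}
Let $\phi:S\to\{0,\dots,2^b-1\}$. There is a formula of size $O(b^2)$ with a
query for each interval $U$, which accepts $y$ exactly when $\phi(y)\in U$.
Queries of disjoint intervals clash. In particular, $|\phi(x)-\phi(y)|$ has a
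ball formula of size $O(b^2)$ and slack $1$.
\end{lemma}
\begin{proof}
The $b$-bit integers in $U$ form a union of at most $2b$ dyadic intervals, each
specified by a prefix of bits. Take an OR over $2b$ slots. Each slot is an AND
over the bit positions $j$, and each position is an OR of two leaves, one for
each value of bit $j$ of $\phi(y)$. A query puts its dyadic intervals into slots,
enables the bit values that each prefix permits, and disables the unused slots.
The prefixes of two disjoint dyadic intervals disagree in some position. The
nodes of that position conflict, and hence so do the two slots.
\end{proof}

\subsection{Edit distance}

Let $\ed(u,v)$ be the least number of insertions, deletions, and substitutions
that turn $u$ into $v$. We use the divide-and-conquer identity \cite{hirschberg}
\begin{equation}\label{eq:split}
\ed(u,v_1v_2)=\min_{u=u_1u_2}\bigl(\ed(u_1,v_1)+\ed(u_2,v_2)\bigr).
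\end{equation}
All queries will cut the tested string at the same positions. This lets us
compare two queries level by level.

\begin{lemma}\label{lem:edit}
For $0<\eps\le1$, edit distance on strings of length at most $d$ has a ball
formula with slack $1+\eps$ and size $d^{O(\log(\eps^{-1}\log d))}\log^2n$.
\end{lemma}
\begin{proof}
Assume $d=2^\ell$. Put $m=\lceil6\ell/\eps\rceil$ and $\zeta=(1+1/m)^3$, so that
$\zeta^\ell\le1+\eps$. Pad every string $y$ on the right with blanks to length
$d$, coding the blank by $0$ and letters by positive integers. For a dyadic block
$I$ of $2^i$ positions, let $y_I$ be the part of $y$ in $I$ with blanks deleted.

By induction on $i$, we build a formula for $I$ and a query $E_I(u,h)$ for every
string $u$ of length at most $d$ and every $h\ge0$, such that
\begin{itemize}
\item[(a)] if $\ed(u,y_I)\le h$, then $E_I(u,h)$ accepts $y$;
\item[(b)] if $\ed(u,u')>\zeta^i(h+h')$, then $E_I(u,h)$ and $E_I(u',h')$ clash.
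\end{itemize}
For the whole range of positions, these are (B1) and (B2).

Let $i=0$, and consider the set of symbols $\sigma$ with $\ed(u,\sigma)\le h$,
reading the blank as the empty string. It may contain the blank, and it contains
no letter, the letters of $u$, or all letters. It is therefore a union of at most
$d+1$ intervals. Use an OR of $d+1$ formulas from Lemma~\ref{lem:interval}. If
$\ed(u,u')>h+h'$, the two sets of symbols are disjoint by the triangle
inequality, which gives (b).

Let $i>0$, and let $I_1,I_2$ be the halves of $I$. The root is an OR over the
pairs $(j,t)$ with $-m\le j\le m$ and $0\le t<m$. Each child is the AND of copies
of the formulas for $I_1$ and $I_2$. Given $(u,h)$, put $k_0=\min\{|I_1|,|u|\}$
and $\bar h=(1+2/m)h$. For the child $(j,t)$, write $u=u_1u_2$, where $|u_1|$ is
$\lfloor k_0+jh/m\rfloor$ clipped to $[0,|u|]$. Use the queries
\[
E_{I_1}\Bigl(u_1,\frac{t+1}{m}\bar h\Bigr)\quad\text{and}\quad
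E_{I_2}\Bigl(u_2,\frac{m-t}{m}\bar h\Bigr).
\]

To prove (a), suppose $\ed(u,y_I)\le h$. We first show that some optimal cut
position $k$ in \eqref{eq:split} has $|k-k_0|\le h$. If $y_{I_2}$ is empty, take
$k=|u|$, which is at most $|I_1|+h$. Otherwise $y_{I_1}$ has length $|I_1|$, so
every optimal $k$ is within $h$ of $|I_1|$, and hence within $h$ of $k_0$.

It follows that some $j$ gives a cut within $h/m$ of $k$. Moving the cut there
raises each of the two edit distances by at most $h/m$, so their new values
satisfy $c_1+c_2\le\bar h$. Choose $t$ with
$t\bar h/m\le c_1\le(t+1)\bar h/m$. Then $c_2\le(m-t)\bar h/m$, and both queries
accept.

To prove (b), take any child for $(u,h)$ and any child for $(u',h')$. Their
budgets satisfy $h_1+h_2\le\zeta h$ and $h_1'+h_2'\le\zeta h'$. Thus
\begin{align*}
\ed(u_1,u_1')+\ed(u_2,u_2')&\ge\ed(u,u')\\
&>\zeta^{i-1}(h_1+h_1'+h_2+h_2').
\end{align*}
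By induction, the queries clash on one of the halves, so the two AND nodes
conflict. This holds for every pair of children, so the roots conflict.

The size is $O(d\log^2n)$ for $i=0$ and grows by a factor $O(m^2)$ on each of the
$\ell$ levels.
\end{proof}

\subsection{Symmetric norms}

A norm on $\mathbb R^d$ is \emph{symmetric} if it is invariant under permutations
and sign changes of the coordinates. We normalise it so that the standard basis
vectors have norm one. Then
$\lVert v\rVert_\infty\le\lVert v\rVert\le\lVert v\rVert_1$. A call to the norm
oracle is charged $d^{O(1)}$ time.

Let $v^*$ list the absolute values of the coordinates of $v$ in non-increasing
order, and put $\tp_k(v)=v^*_1+\dots+v^*_k$. We use the majorisation principle:
if $\tp_k(v)\le\tp_k(w)$ for all $k$, then $\lVert v\rVert\le\lVert w\rVert$
\cite[Lemma~2.6]{annrw}. The next lemma is a version of the net used in
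\cite{annrw}.

\begin{lemma}\label{lem:net}
For $0<\eps\le1/8$, one can construct in time $(d/\eps)^{O(1/\eps)}$ a set
$\mathcal N$ of non-negative, non-increasing vectors of norm at most $1+4\eps$
with the following property. If $\lVert v\rVert\le1$, then $v^*\le z$
coordinatewise for some $z\in\mathcal N$.
\end{lemma}
\begin{proof}
Group the indices $j$ into blocks by the value of $\lfloor\log_{1+\eps}j\rfloor$.
Consider the non-increasing vectors that are constant on blocks and take values
$(1+\eps)^{-i}$ with $0\le i\le\lceil\log_{1+\eps}(d/\eps)\rceil$. The numbers of
blocks and of values are both $O(\eps^{-1}\log(d/\eps))$, so there are
$(d/\eps)^{O(1/\eps)}$ such vectors. Keep those of norm at most $1+4\eps$.

Given $v$, define $z$ on each block by rounding the first entry of $v^*$ in that
block up to a permitted value. Then $v^*_j\le z_j\le(1+\eps)w_j+\eps/d$, where
$w_j=v^*_{\lceil j/(1+\eps)\rceil}$. Moreover,
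\[
\tp_k(w)\le\int_0^kv^*_{\lceil t/(1+\eps)\rceil}\,dt\le(1+\eps)\tp_k(v).
\]
Hence $\lVert z\rVert\le(1+\eps)^2+\eps\le1+4\eps$.
\end{proof}

\begin{lemma}\label{lem:product}
Let the metrics $\dist_1,\dots,\dist_d$ have ball formulas of size at most $s$
and slack $\gamma$.
\begin{enumerate}
\item The metric $\max_j\dist_j$ has a ball formula of size at most $ds+1$ and
slack $\gamma$.
\item For fixed $0<\eps\le1/8$ and every symmetric norm, the metric
$\lVert(\dist_1,\dots,\dist_d)\rVert$ has a ball formula of size
$s\,d^{O_\eps(\log\log d)}$ and slack $(1+7\eps)\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first part, take the AND of the given formulas.

For the second part, split the indices along a binary tree of height
$\ell=\lceil\log_2d\rceil$. Put $m=\lceil\ell/\eps\rceil$ and $\zeta=1+1/m$. For
each block $I$ of this tree, we define a formula and queries $G_I(x,\theta,h)$
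with $\theta,h\ge0$. If $I=\{j\}$, use the query $[x,\theta+h]$ of $\dist_j$. If
$I$ has children $I_1,I_2$, use the OR over $0\le t<m$ of the AND of
\[
G_{I_1}\Bigl(x,\theta,\frac{t+1}{m}h\Bigr)\quad\text{and}\quad
G_{I_2}\Bigl(x,\theta,\frac{m-t}{m}h\Bigr).
\]
For a block of height $i$ we have:
\begin{itemize}
\item[(a)] if $\sum_{j\in I}(\dist_j(x,y)-\theta)_+\le h$, then
$G_I(x,\theta,h)$ accepts $y$;
\item[(b)] $G_I(x,\theta,h)$ and $G_I(x',\theta',h')$ clash if
\[
\sum_{j\in I}\Bigl(\frac{\dist_j(x,x')}{\gamma}-\theta-\theta'\Bigr)_+
>\zeta^i(h+h').
\]
\end{itemize}
For $i=0$, these are (B1) and (B2). In the induction step for (a), choose $t$ so
that the sum over $I_1$ lies in $[th/m,(t+1)h/m]$. For (b), the budgets of any
two children total $\zeta h$ and $\zeta h'$. The hypothesis of (b) therefore
holds on $I_1$ or on $I_2$, and the two children conflict.

The query $[x,r]$ is the OR over $z\in\mathcal N$ of the AND over $1\le k\le d$
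of $G_{\{1,\dots,d\}}(x,\theta_k,h_k)$, where
\[
\theta_k=rz_k,\qquad h_k=r\textstyle\sum_{j\le k}(z_j-z_k).
\]
If $\dist(x,y)\le r$, the sorted vector of the $\dist_j(x,y)$ is at most $rz$ for
some $z\in\mathcal N$. Then (a) applies for every $k$, which proves (B1).

Suppose that $[x,r]$ and $[x',r']$ do not clash. Then there are
$z,z'\in\mathcal N$ such that, for every $k$, the two queries of index $k$ do not
clash. Let $v_j=\dist_j(x,x')/\gamma$. By (b),
\begin{align*}
\tp_k(v)&\le k(\theta_k+\theta_k')
+\textstyle\sum_j(v_j-\theta_k-\theta_k')_+\\
&\le k(\theta_k+\theta_k')+\zeta^\ell(h_k+h_k')\\
&\le\zeta^\ell\tp_k(rz+r'z').
\end{align*}
Majorisation gives
$\lVert v\rVert\le e^\eps(1+4\eps)(r+r')\le(1+7\eps)(r+r')$, which proves (B2).
The size is $O(|\mathcal N|\,d\,(2m)^\ell s)$.
\end{proof}

\subsection{Automata, and the answer to RQ1}

A general source of ball formulas is Savitch's midpoint recursion \cite{savitch}.

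\begin{lemma}\label{lem:nfa}
Let $\dist$ be a metric on $\Sigma^d$. Suppose that each ball is the set of words
of length $d$ accepted by a nondeterministic finite automaton with $q\ge2$
states, and that these automata and the distances are computable in time
$(qd|\Sigma|)^{O(1)}$. Then $\dist$ has a ball formula of size
$|\Sigma|\,q^{O(\log d)}$ and slack $1$.
\end{lemma}
\begin{proof}
Split the positions along a balanced binary tree. To test whether $y_I$ can lead
from one given state to another, take the OR, over the middle state, of the AND
of the tests for the two halves. For $I=\{j\}$, take the OR of the leaves
$\{y:y_j=\sigma\}$, enabling those $\sigma$ for which the transition exists. The
root is an OR over pairs of states, with all leaves disabled unless the pair
consists of an initial and a final state. This gives (B1).

By induction on $I$, if two tests for $I$ do not clash, then some word in
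$\Sigma^I$ has both required runs. Indeed, some pair of children does not
conflict, and we concatenate the words obtained for its two halves. So if $[x,r]$
and $[x',r']$ do not clash, the two balls share a word, and
$\dist(x,x')\le r+r'$.
\end{proof}

\begin{theorem}\label{thm:metrics}
Fix $\eps>0$. Both tasks of Theorem~\ref{thm:main} can be solved with factor $c$
in time $n^{15/8+o(1)}M$, where $c$ and $M$ are as follows.
\begin{center}\upshape\small
\begin{tabular}{lcc}
\toprule
Metric & $c$ & $M$\\
\midrule
Edit distance, length $\le d$ & $3+\eps$ & $d^{O_\eps(\log\log d)}$\\
Edit distance, length $\le d$ & $3$ & $d^{O(\log d)}$\\
Any symmetric norm on $\mathbb R^d$ & $3+\eps$ & $d^{O_\eps(\log\log d)}$\\
Mixed records & $3+\eps$ & $d^{O_\eps(\log\log d)}$\\
$\ell_\infty$ on $\mathbb R^d$ & $3$ & $d^{O(1)}$\\
As in Lemma~\ref{lem:nfa} & $3+\eps$ & $|\Sigma|^{O(1)}q^{O(\log d)}$\\
\bottomrule
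\end{tabular}
\end{center}
A mixed record has at most $d$ fields, each a number or a string of length at
most $d$, and the distances in the fields are combined by any symmetric norm.
\end{theorem}
\begin{proof}
Combine Theorem~\ref{thm:main} with Lemmas~\ref{lem:interval}, \ref{lem:edit},
\ref{lem:product}, and~\ref{lem:nfa}, and rescale $\eps$. For the second row, use
$\eps=1/(4d)$ in both Lemma~\ref{lem:edit} and Theorem~\ref{thm:main}. The
returned distance then exceeds three times the optimum by less than one, and both
are integers. The same argument applies to $\ell_\infty$, with slack $1$ and
$\eps$ below the reciprocal of the diameter.
\end{proof}

The overhead $d^{O_\eps(\log\log d)}$ is $n^{o(1)}$ when
$d=n^{o(1/\log\log n)}$, and $d^{O(\log d)}$ is $n^{o(1)}$ when
$d=2^{o(\sqrt{\log n})}$. The label used by \emph{HFM} is one more numerical
field of a mixed record.

\subsection{Many sensitive attributes and exact evaluation}

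The metric does not involve the SAs. For the maximal distance, this lets all SAs
share the expensive step.

\begin{proposition}\label{prop:many}
Suppose that $\dist$ has a ball formula of size $s$ and slack $\gamma\le2$, and
fix $\eps>0$. In time $n^{15/8+o(1)}s^{O(1)}$ one can build a structure that
approximates $\Dist(S,a)$ within $(1+2\gamma)(1+\eps)$ in time
$O(n\log\log n)$ per SA. With high probability, it is correct for all SAs
simultaneously.
\end{proposition}
\begin{proof}
Use the $O(\log n)$ radii $r_i=(1+\eps)^i/6$, $i\ge0$, up to the first one that
exceeds the diameter. For each such radius $r$, we store some balls of radius $r$
in $S$, chosen in two stages.

First, repeat the following $\lceil4n^{1/4}\ln n\rceil$ times, or until all
records are marked. Choose a uniform unmarked record, store its ball, and mark
all records within $2\gamma r$ of it. These balls are pairwise disjoint. An
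unmarked record with more than $n^{3/4}$ unmarked records within $2\gamma r$ is
marked in the next round with probability at least $n^{-1/4}$. With high
probability, no such record remains.

Second, apply Theorem~\ref{thm:list} to the queries $[x,r]$ of the unmarked
records, with $B=S$. By (B2), $\Gamma$ has row sums at most $n^{3/4}$, so we may
take $\mu=n^{3/4}$. Checking the listed distances gives the balls of all unmarked
records. Store a maximal pairwise disjoint subfamily of them.

The stored balls of radius $r$ have total size at most $2n$, and every record is
within $2\gamma r$ of a stored centre. Given $a$, we test in time $O(n)$ whether
$a$ is constant on one of these balls. If so, $\Dist(S,a)>r$. If not, every
stored ball contains a value other than $a(x)$, for each $x$, and so
$\Dist(S,a)\le(1+2\gamma)r$.

The test is negative at the last radius. If it is negative at $r_0$, then
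$\Dist(S,a)<1$, so $\Dist(S,a)=0$. Otherwise, bisection finds an index $i$ with a
positive test at $r_{i-1}$ and a negative test at $r_i$, using $O(\log\log n)$
tests. Return $(1+2\gamma)r_i$.
\end{proof}

The analysis in \cite[Prop.~2]{bian} involves the number of records in a ball
whose radius is the distance being estimated. A bound of this kind, at about
twice that radius, is enough for exact answers.

\begin{proposition}\label{prop:exact}
Suppose that $\dist$ has a ball formula of size $s$ and slack $\gamma\le2$, and
fix $\eps>0$. Let $D$ be the largest of the values $\Dist(S,a)$ over $n_a$ given
SAs. Suppose that we know a number $\mu$ such that every record has at most $\mu$
records within distance $2\gamma(1+\eps)D$. Then all the values $r_a(x)$ can be
computed exactly in time $(n^{15/8}+n_an\mu)\,n^{o(1)}s^{O(1)}$.
\end{proposition}
\begin{proof}
For $r=0,1,1+\eps,(1+\eps)^2,\dots$, apply Theorem~\ref{thm:list} to all queries
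$[x,r]$ and keep the pairs at distance at most $r$. Stop when every record has,
for every SA, a listed partner with a different value. This happens after
$O(\log n)$ rounds, at a radius $r\le(1+\eps)D$. In every round, (B2) bounds the
row sums of $\Gamma$ by $\mu$, and at most $n\mu$ pairs are kept. The last list
contains all nearest other-group pairs.
\end{proof}

If the hypothesis holds for both the true and the predicted labels, this gives
the exact values of maximum and average \emph{HFM}.

\subsection{Optimality of the factor 3}

Let $U,V\subseteq\{0,1\}^d$ have size $n$. \emph{Orthogonal Vectors} asks whether
$u\cdot v=0$ for some $u\in U$ and $v\in V$. \emph{Hitting Set} asks whether some
$u\in U$ has $u\cdot v\neq0$ for all $v\in V$. Each problem is conjectured to
have no truly subquadratic algorithm for polylogarithmic $d$ \cite{avw}. The
following reduction uses Indyk's gadget \cite{indyk01}.

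\begin{proposition}\label{prop:lower}
Let $c<3$, and consider one binary SA under the $\ell_\infty$ norm on
$\mathbb R^d$. Hitting Set reduces in linear time to approximating $\Dist(S,a)$
within $c$. Orthogonal Vectors reduces in linear time to approximating all
$r_a(x)$ within $c$.
\end{proposition}
\begin{proof}
Let one group consist of the points $2(\mathbf 1-u)$ for $u\in U$, and the other
of the points $\mathbf 1+2v$ for $v\in V$. Two such points are at distance $1$ if
$u\cdot v=0$, and at distance $3$ otherwise. This proves the second statement.
For the first, add the zero vector to $U$, so that every point of the second
group has a partner at distance $1$. Then $\Dist(S,a)=3$ if the Hitting Set
instance is positive, and $\Dist(S,a)=1$ otherwise.
\end{proof}

\subsection{Discussion and limitations}

Proposition~\ref{prop:lower} concerns the class of symmetric norms as a whole,
through its member $\ell_\infty$. Particular norms can be easier. For the
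Euclidean norm, hashing \cite{ar15} is faster than Theorem~\ref{thm:metrics} at
the factor $3$. We prove no matching lower bound for edit distance.

Because of the overhead $d^{O_\eps(\log\log d)}$, our range of dimensions is
slightly smaller than the range $d=n^{o(1)}$ of \cite{annrw}. We also do not
cover all norms. For example, we have no small ball formula for the operator norm
on matrices.

The results are asymptotic. They rely on fast rectangular matrix multiplication
and on large formulas, and we report no experiments. Finally, a factor near $3$
determines \emph{HFM} only to within about $\log3$, which is far larger than the
values observed in \cite{bian}. For that purpose the relevant result is the exact
one, Proposition~\ref{prop:exact}, with its density hypothesis.

\section{Conclusion}

We have shown that formulas which pairwise clash, apart from a polynomially small
fraction of pairs, can be evaluated on a batch of inputs in truly subquadratic
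time when their size is $n^{o(1)}$. For edit distance and for every symmetric
norm, with length or dimension $n^{o(1/\log\log n)}$, this gives all nearest
other-group distances within $3+\eps$ in time $n^{15/8+o(1)}$. The maximal
distance of each further SA then takes $O(n\log\log n)$ time. We leave open
whether a constant factor can be achieved in truly subquadratic time for every
norm.

\end{document}
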